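# Can Solomonoff Induction Ignore Irrelevant Inputs?

Claude

*Autonomous unpublished manuscript*

## Abstract

Solomonoff induction is the standard idealization of learning by compression. Given alternating inputs and labels, its normalized form learns every computable deterministic labeling rule, whatever the inputs are. Lattimore, Hutter and Gavane (2011), who proved this, asked whether the guarantee extends to labels drawn from a computable distribution. This paper shows that it does not, even when the labels are coin flips independent of the inputs. The argument has three outcomes, the first an analogue of the label blindness principle of Yang, Yu and Desell (2025):

I) Universal code lengths separate independent inputs and labels up to a constant.

II) Universal predictions do not. For every universal prior there is a fixed input stream on which, with positive probability, the predictor is almost certain of the next coin flip at a positive fraction of all steps.

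III) The worst-case regret has the same order as the complexity of the irrelevant inputs.

## 1 Introduction

A sequence predictor can serve as a classifier. It reads $x_1y_1x_2y_2\dots x_t$ and reports a probability for the label $y_t$. If the whole sequence comes from a computable distribution, Solomonoff's predictor converges to the true probabilities (Solomonoff, 1978). In classification, however, one usually makes assumptions only about the labels given the inputs.

Hutter (2009) listed the prediction of such selected bits among the open problems of universal induction. Lattimore et al. (2011) solved the deterministic case positively and left the stochastic case open.

The work of Yang et al. (2025) on out-of-distribution detection studies a related question. They split the data into two independent factors and show that a minimal representation of one is blind to the other. They then expose this blindness by withholding label values. Both steps have counterparts here. Blindness gives upper bounds on the harm that irrelevant inputs can do. Withholding a label value *after the predictor has committed probability to it* gives the lower bound.

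The question is therefore: *can a universal predictor ignore inputs that say nothing about the labels?* The contributions are:

- **Failure for every universal prior.** Theorem 3.2 answers the stochastic selected-bits question negatively. The inputs are fixed before any label is drawn, and they are Martin-Löf random.
- **The order of the regret.** Regret never exceeds the complexity of the inputs by more than a constant. Corollary 3.3 attains this order, from linear growth down to arbitrarily slow computable growth.
- **Failure on individual random sequences.** Corollary 3.4 gives a random sequence whose observed bits receive arbitrarily small normalized probability at a positive density of positions.

## 2 Preliminaries

### 2.1 Universal Prediction of Labels

A *semimeasure* is a function $\nu:\{0,1\}^*\to[0,1]$ with $\nu(\sigma)\ge\nu(\sigma0)+\nu(\sigma1)$. It is *lower semicomputable* if it is the limit of a computable nondecreasing sequence of rational-valued functions.

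**Definition 2.1. Universal Prior.** A lower semicomputable semimeasure $M$ is universal if, for each lower semicomputable semimeasure $\nu$, some $c>0$ satisfies $M\ge c\nu$.

This includes the prior of every universal monotone machine and every universal mixture.

Inputs and labels are bits. The *history* at time $t$ is $h_t=x_1y_1\dots y_{t-1}x_t$. The normalized prediction for label 1 is
$$p(h)=\frac{M(h1)}{M(h0)+M(h1)}.$$

A *label law* is a computable function $\theta$ from histories to $[0,1]$. For a fixed input stream $x$, let $\mu_x$ be the law of $y$ under which $y_t=1$ has conditional probability $\theta(h_t)$. The main case is constant $\theta$, where the inputs are irrelevant. The *regret*, in nats, is
$$\mathrm{Reg}_n(x)=\sum_{t\le n}\mathbb E_{\mu_x}\,\mathrm{KL}\big(\theta(h_t)\,\|\,p(h_t)\big),$$
where KL is the divergence between two Bernoulli laws.

### 2.2 Input Streams

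The marginal of $M$ on inputs is the lower semicomputable semimeasure
$$M^X(x_{\le t})=\sum_{y_{<t}}M(h_t).$$
It is itself universal, as Appendix C.1 shows. Thus $\mathrm{KM}(x_{\le t})=-\ln M^X(x_{\le t})$ is the a priori complexity of the inputs, up to a constant.

Fix an infinite decidable set $F$ of times, and put $g(n)=|F\cap[1,n]|$. Let $\mathcal X$ be the set of input streams that are zero outside $F$. Let $\lambda$ be the law on $\mathcal X$ with independent fair bits on $F$. On a first reading, take $F=\mathbb N$.

**Definition 2.2. Noisy Labels.** A label law is noisy on $F$ if there is a rational $\eta>0$ such that $\eta\le\theta(h)\le1-\eta$ for every history at a time in $F$.

## 3 Guaranteed Prediction Failure

This section states one lemma on blindness, the main theorem, and two corollaries. All proofs are in Appendix C.

### 3.1 The Failure Theorem

**Lemma 3.1. Blindness of Code Lengths.** *For every universal prior and label law there is $c_0>0$ such that, for all $x$ and $n$, the ratio*
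$$R_n=\frac{M(h_ny_n)}{M^X(x_{\le n})\,\mu_x(y_{\le n})}$$
*satisfies $R_n\ge c_0$ almost surely and $\mathbb E_{\mu_x}R_n\le1$. Moreover,*
$$\mathrm{Reg}_n(x)\le \mathrm{KM}(x_{\le n})+\ln(1/c_0).$$

See Appendix C.1.

So the expected code length of the data is that of the inputs plus the entropy of the labels, up to a constant independent of $x$ and $n$. One might expect the label predictions to be correct as well. They need not be.

**Theorem 3.2. Failure on Noisy Labels.** *Let $M$ be any universal prior, let $\theta$ be noisy on $F$, and let $\varepsilon>0$. There are a $\lambda$-Martin-Löf random stream $x\in\mathcal X$ and a set of times $Z\subseteq F$ such that*
$$\lim_{n\to\infty}\frac{|Z\cap[1,n]|}{g(n)}>0
\qquad\text{and}\qquad
\mu_x\big(p(h_t)\ge1-\varepsilon\ \text{ for every } t\in Z\big)>0.$$
*In particular, for $\varepsilon<\eta$, the error $p(h_t)-\theta(h_t)$ does not tend to zero almost surely.*

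See Appendix C.3.

For example, let the labels be independent and equal to 1 with probability $0.01$. With positive probability, the predictor assigns at least $0.99$ to label 1 on a set of times of positive density.

**Corollary 3.3. The Price of Irrelevant Inputs.** *For every universal prior and every label law noisy on $F$, some $x\in\mathcal X$ has*
$$\mathrm{Reg}_n(x)=\Theta(g(n)),\qquad \mathrm{KM}(x_{\le n})=\Theta(g(n)).$$
*For $F=\mathbb N$ the regret is linear.*

**Corollary 3.4. Failure on a Random Sequence.** *For every universal prior and every $\varepsilon>0$, there is a sequence $\omega$, Martin-Löf random for the fair coin, such that*
$$\frac{M(\omega_{\le n})}{M(\omega_{<n}0)+M(\omega_{<n}1)}\le\varepsilon$$
*on a set of positions $n$ of positive lower density.*

Both are proved in Appendix C.4.

### 3.2 Comparison with the State of the Art

The closest positive result includes the following case.

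**Theorem 3.5. Deterministic Labels (Lattimore et al., 2011).** *If $y_t=f(h_t)$ for a total computable $f$, then on every input stream the normalized probability assigned to $y_t$ tends to 1.*

Theorem 3.2 shows that noise on any infinite decidable set of times destroys this guarantee, however sparse the set is. Lattimore et al. also give a failure example, but it concerns the unnormalized predictor, and normalization repairs it.

Hutter and Muchnik (2007) construct one universal prior that fails to converge on a Martin-Löf random sequence. Lattimore and Hutter (2015) show that every universal mixture fails on some such sequence. Failure on one sequence does not rule out almost sure convergence over the labels. Theorem 3.2 gives a set of label sequences of positive probability, all with the same inputs. Corollary 3.4 also strengthens the single-sequence statement: it combines arbitrary universal semimeasures, normalization, errors close to the largest possible, and positive density.

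### 3.3 Theoretical Implications

The probability in Theorem 3.2 depends on $M$ and $\varepsilon$. Blindness forces it to be small when $\varepsilon$ is small. For some priors, a moderate error occurs with probability close to one.

**Proposition 3.6. The Probability of Failure.**

*(a) If $\theta$ is noisy on $F$, then for every $x$ and $t\in F$,*
$$\mu_x\big(p(h_t)\ge1-\varepsilon\big)\le\frac{\varepsilon}{c_0\eta}.$$

*(b) Let $\theta\equiv1/2$ and $\delta>0$. There are a universal prior, a stream $x$ and a set $Z$ of density $1/2$ such that, with probability at least $1-\delta$, $p(h_t)\ge3/5$ for all $t\in Z$.*

See Appendix C.5. Part (b) is a direct adaptation of Hutter and Muchnik's construction.

## 4 Exposing the Failure by Withholding Labels

### 4.1 Filtered Distributions

Fix an integer $b\ge1$. Put $t_0=0$, and let $t_k$ be the $(kb)$-th element of $F$. *Block $k$* of an input stream consists of positions $t_{k-1}+1,\dots,t_k$. Under $\lambda$, the blocks are independent, and each is all zero with probability $2^{-b}$.

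A *site of level $k\ge1$* is a history at time $t_k$ whose inputs form a prefix of a stream in $\mathcal X$. Write $u(h)$ for the inputs of a site $h$. In any extension of $h$, the block *following* $h$ is block $k+1$.

Let $A$ be a set of sites, called *marked*. Define a probability measure $\rho^A$ on interleaved sequences by drawing $x\sim\lambda$ and then generating the labels in order:

- At a marked site followed by a nonzero block, label 0 is withheld. The label is *forced* to be 1.
- Everywhere else, the label follows $\theta$.

Write $\rho^A_x$ for the resulting law of $y$ given $x$.

A site is *spoiled* if, among the sites that are its proper prefixes, either

1. some marked site is followed by a zero block, or
2. at least $2^b$ marked sites are followed by nonzero blocks.

An infinite sequence is spoiled if one of its sites is spoiled. Put $\tau=16\cdot2^{-b}$.

**Lemma 4.1. The Budget for Withheld Labels.** *If $M(h0)\ge\tau\rho^A(h)$ for every $h\in A$, then the spoiled sequences have $\rho^A$-probability at most $1/8$.*

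See Appendix C.2.

### 4.2 Why No Universal Prior Passes the Test

Label 1 has conditional probability at least $\eta$ at a site, whether or not the site is later marked. This much mass can be announced at once, and a universal prior must match it up to a constant factor. No comparable promise is made for label 0.

If $M$ gives label 0 little mass, its prediction is badly skewed. If it gives label 0 substantial mass, the site is marked and that mass is stranded on a withheld label. Since $M$ has total mass at most 1, Lemma 4.1 limits how often the second response can occur.

## 5 Related Work

**Label blindness.** The separation into independent factors comes from Yang et al. (2025), who build on Federici et al. (2020) and whose benchmark also withholds labels. Their theorems concern Shannon information and do not apply to a semimeasure. Lemmas 3.1 and 4.1 supply the statements needed here.

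**Universal prediction.** The problem is due to Hutter (2009) and Lattimore et al. (2011). The proof borrows from Hutter and Muchnik (2007) the device of enumerating a semimeasure along approximations to a leftmost random sequence. The marking rule and its budget are what make the argument work for every prior. I know of no earlier resolution of the stochastic question, although I have not confirmed this against the most recent literature.

**Online complexity.** Bauwens (2014) shows that the online complexities of the odd and even bits can sum to much more than the complexity of the whole sequence. That result compares separate universal online predictors. The present one concerns the conditionals of a single joint prior.

## 6 Discussion

### 6.1 Consequences for Future Research

The lower bound on the failure probability is very small, and it is far from the upper bound in Proposition 3.6(a). This paper also leaves open whether every universal prior has an input stream on which convergence fails with probability one.

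### 6.2 Consequences for Modeling

If the inputs are sampled from a computable distribution, Solomonoff's theorem gives convergence almost surely. Theorem 3.2 shows that passing every effective randomness test is no substitute for that assumption. The results concern an incomputable ideal and make no empirical claim about trained models.

## 7 Conclusion

Solomonoff induction cannot always ignore irrelevant inputs. Its code lengths separate two independent factors, but its label predictions can incur regret proportional to the complexity of the other factor. This holds for every universal prior, so the selected-bits theorem does not extend to stochastic labels.

# Appendix

## A Properties of Semimeasures and Filtered Distributions

**$(P_1)$ Prefix-free sums.** A semimeasure sums to at most 1 over any prefix-free set.

**$(P_2)$ Completion.** Suppose $w\ge0$ is lower semicomputable and $w(\sigma)\le\rho(\sigma)$ for all $\sigma$, where $\rho$ is a probability measure. The measure $\rho$ need not be computable. Define
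$$\nu(\sigma)=\sup_P\sum_{\sigma'\in P}w(\sigma'),$$
where $P$ ranges over finite prefix-free sets of extensions of $\sigma$, with $\sigma$ counted as its own extension.

Then $w\le\nu\le\rho$. Taking the union of a set for $\sigma0$ and a set for $\sigma1$ gives $\nu(\sigma)\ge\nu(\sigma0)+\nu(\sigma1)$. Hence $\nu$ is a semimeasure, and it is lower semicomputable uniformly in $w$.

**$(P_3)$ Locality.** Let $h$ be a site of level $k$. The rule generating $y_{<t_k}$ consults only the first $k$ input blocks. Thus
$$\rho^A(h)=\lambda(u(h))\,\rho^A_x(y_{<t_k})$$
for every $x\in\mathcal X$ extending $u(h)$. This value depends on $A$ only through those proper-prefix sites of $h$ that are followed by a nonzero block.

**$(P_4)$ The next block.** For the same reason, the probability of reaching a site $h$ and then seeing a zero block is $2^{-b}\rho^A(h)$.

**$(P_5)$ The safe label.** If $\theta$ is noisy on $F$, then $\rho^A(h1)\ge\eta\rho^A(h)$ at every site. Indeed, given the inputs and $h$, label 1 has probability either 1 or $\theta(h)$.

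## B Results of Previous Work

These standard facts can be found in Downey and Hirschfeldt (2010). For a set $R$ of strings, $[R]$ denotes the set of sequences with a prefix in $R$.

**$(B_1)$** There is a computably enumerable set $U$ with $\lambda([U])\le1/4$ such that every sequence outside $[U]$ is $\lambda$-Martin-Löf random.

**$(B_2)$** In a $\lambda$-Martin-Löf random stream, zero blocks have limiting frequency $2^{-b}$.

**$(B_3)$** If $x$ is Martin-Löf random for the fair coin, then so is $x_1y_1x_2y_2\dots$ for almost every fair-coin sequence $y$. This follows from van Lambalgen's theorem.

**$(B_4)$** If $\omega$ is Martin-Löf random for the fair coin and $\nu$ is a lower semicomputable semimeasure, then $\sup_n2^n\nu(\omega_{\le n})<\infty$.

## C Main Theorems and Proofs

### C.1 Blindness of Code Lengths

**Summary.** The prior dominates the model that treats inputs and labels separately.

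*Proof of Lemma 3.1.*

$(C_1)$ For a lower semicomputable semimeasure $\xi$ on inputs, assign mass $\xi(x_{\le t})\mu_x(y_{<t})$ to $h_t$ and mass $\xi(x_{\le t})\mu_x(y_{\le t})$ to $h_ty_t$. This is a lower semicomputable semimeasure, so $M$ dominates it. Summing over labels shows that $M^X$ dominates $\xi$, so $M^X$ is universal. Taking $\xi=M^X$ gives
$$M(h_ty_t)\ge c_0\,M^X(x_{\le t})\,\mu_x(y_{\le t}).\tag{1}$$
Hence $R_n\ge c_0$.

$(C_2)$ Since $\sum_{y_{\le n}}M(h_ny_n)\le M^X(x_{\le n})$, we have $\mathbb E_{\mu_x}R_n\le1$.

$(C_3)$ The normalized probability assigned to $y_t$ is at least $M(h_ty_t)/M(h_t)$. Also $M(h_1)\le1$ and $M(h_t)\le M(h_{t-1}y_{t-1})$. The product of these probabilities over $t\le n$ is therefore at least $M(h_ny_n)$. The chain rule for KL and (1) give
$$\mathrm{Reg}_n(x)\le\mathbb E_{\mu_x}\ln\frac{\mu_x(y_{\le n})}{M(h_ny_n)}\le \mathrm{KM}(x_{\le n})+\ln(1/c_0).\qquad\blacksquare$$

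### C.2 The Budget for Withheld Labels

**Summary.** The withheld branches are disjoint, so their $M$-masses add.

**Hypothesis.** $M(h0)\ge\tau\rho(h)$ for all $h\in A$, where $\rho=\rho^A$.

**Thesis.** The spoiled sequences have $\rho$-probability at most $1/8$.

*Proof of Lemma 4.1.* Let $A^*$ consist of the $h\in A$ such that $\rho(h)>0$ and no marked proper-prefix site of $h$ is followed by a zero block.

$(C_1)$ *The set $\{h0:h\in A^*\}$ is prefix-free.* Suppose $h0$ is a prefix of $h'0$ for distinct $h,h'\in A^*$. Then $h$ is a marked proper-prefix site of $h'$, and its label in $h'$ is 0. Since $h'\in A^*$, the block following $h$ is nonzero. The label at $h$ is then forced to be 1, so $\rho(h')=0$. This is a contradiction.

$(C_2)$ By the hypothesis and $(P_1)$,
$$\sum_{h\in A^*}\rho(h)\le\frac1\tau=\frac{2^b}{16}.$$

$(C_3)$ Suppose a sequence has a marked site followed by a zero block. Almost surely, the first such site belongs to $A^*$. By $(P_4)$ and $(C_2)$, this event has probability at most $1/16$.

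$(C_4)$ Almost every other spoiled sequence passes through at least $2^b$ sites of $A^*$. The expected number of sites of $A^*$ on a sequence is the sum in $(C_2)$. Markov's inequality bounds the probability of this case by $1/16$. $\blacksquare$

### C.3 Failure on Noisy Labels

**Summary.** Input streams are tried in lexicographic order. A site is marked when $M$ gives label 0 too much mass. An input prefix is abandoned when most of its label histories are spoiled. Lemma 4.1 shows that some stream survives.

**Hypothesis.**

$(H_1)$ $M$ is universal, with computable nondecreasing approximations $M_s$.

$(H_2)$ $\theta$ is computable and noisy on $F$.

**Thesis.** There is $c>0$ such that, for every $b\ge1$, some $\lambda$-Martin-Löf random $x\in\mathcal X$ has the following property. Let
$$Z=\{t_k:\ k\ge1,\ \text{block }k+1\text{ of }x\text{ is zero}\}.$$
With $\mu_x$-probability at least $\eta^{2^b}/2$,
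$$1-p(h_t)\le\frac{16\,b(b+1)}{c\,\eta\,2^b}\qquad\text{for every }t\in Z.\tag{2}$$

This implies Theorem 3.2. The bound in (2) is below $\varepsilon$ for large $b$, and $(B_2)$ gives $|Z\cap[1,n]|/g(n)\to2^{-b}/b$.

*Proof.* Fix $b$. The construction maintains a finite set $A_s$ of marked sites and a finite set $D_s$ of discarded input prefixes. Both are empty at $s=1$.

At stage $s$, let $x^s$ be the lexicographically least stream in $\mathcal X\setminus[D_s]$, and stop if there is none. This stream is computable from $D_s$. Call a site $h$ *active* if its level is at most $s$ and $x^s$ begins with $u(h)$ followed by a zero block. Form $A_{s+1}\supseteq A_s$ and $D_{s+1}\supseteq D_s$ as follows.

1. For each active $h$, announce the weight $w_b(h1)=\eta\rho^{A_s}(h)$.
2. Mark each active $h$ with $M_s(h0)>\tau\rho^{A_s}(h)$.
3. For each $k\le s$, discard $x^s_{\le t_k}$ if
$$\rho^{A_s}_{x^s}\big(h_{t_k}\text{ is spoiled with respect to }A_s\big)>1/2.$$
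4. Discard all strings enumerated into the set $U$ of $(B_1)$ within $s$ steps.

Steps 2 and 3 compare computable reals. They act only when approximations to precision $2^{-s}$ certify the strict inequality. Strings that never receive a weight have weight zero.

Put $A=\bigcup_sA_s$, $D=\bigcup_sD_s$ and $\rho=\rho^A$. The streams $x^s$ are lexicographically nondecreasing.

$(C_1)$ *If $u(h)$ is a prefix of $x^s$, then $\rho^{A_s}(h)=\rho(h)$.*

Let $h'$ be a proper-prefix site of $h$ followed by a nonzero block. Then $x^s$ is lexicographically greater than every stream that begins with $u(h')$ followed by a zero block. The same holds at all later stages. So $h'$ is not active at any stage from $s$ on, and its marking never changes. The claim follows from $(P_3)$.

In particular, repeated announcements in step 1 agree. Also, every marked site satisfies $M(h0)>\tau\rho(h)$, so Lemma 4.1 applies to $A$.

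$(C_2)$ *The construction never stops.*

Suppose step 3 discards $u=x^s_{\le t_k}$. By $(C_1)$, the law of $h_{t_k}$ given $u$ is already final at that stage. A spoiled site stays spoiled when more sites are marked. Hence every $x'\in\mathcal X$ extending $u$ satisfies $\rho_{x'}(\text{spoiled})>1/2$.

By Lemma 4.1 and Markov's inequality, such streams have $\lambda$-measure at most $1/4$. Step 4 discards measure at most $1/4$. Thus $\lambda([D])\le1/2$, and $\mathcal X\setminus[D_s]$ is never empty.

$(C_3)$ *The limiting stream is random and mostly unspoiled.*

By lexicographic monotonicity, each prefix of $x^s$ is eventually constant. Let $x\in\mathcal X$ be the limit. No prefix of $x$ is discarded, since it would otherwise be a discarded prefix of $x^s$ for large $s$. Hence $x\notin[U]$, and $x$ is $\lambda$-Martin-Löf random.

For each $k$, the marking of the finitely many sites of level below $k$ is eventually constant. Since step 3 never discards $x_{\le t_k}$,
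$$\rho_x(h_{t_k}\text{ is spoiled})\le1/2.\tag{3}$$

$(C_4)$ *The prior must support the announced weights.*

By $(C_1)$ and $(P_5)$, $w_b\le\rho$. The function $w_b$ is lower semicomputable uniformly in $b$. Let $\nu_b$ be its completion from $(P_2)$. Then
$$\sum_{b\ge1}\frac{\nu_b}{b(b+1)}$$
is a lower semicomputable semimeasure. By $(H_1)$, there is $c>0$, independent of $b$, such that every site that is ever active satisfies
$$M(h1)\ge\frac{c\,\eta}{b(b+1)}\,\rho(h).\tag{4}$$
The constructions do not use $c$, so this choice is not circular.

$(C_5)$ *Unspoiled label sequences have positive probability under the true law.*

Let $G_k$ be the set of $y$ for which the history $h_{t_k}$ on $(x,y)$ is unspoiled and has positive $\rho$-mass. These sets decrease with $k$, and (3) gives $\rho_x(G_k)\ge1/2$.

For $y\in G_k$, fewer than $2^b$ of the labels $y_{<t_k}$ are forced. Each forced label equals 1 and has conditional probability at least $\eta$ under $\mu_x$. All other labels have the same conditional probability under $\mu_x$ and $\rho_x$. Therefore
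$$\mu_x(y_{<t_k})\ge\eta^{2^b}\rho_x(y_{<t_k}).$$
It follows that $G=\bigcap_kG_k$ has $\mu_x(G)\ge\eta^{2^b}/2$.

$(C_6)$ *The prediction fails on $G$.*

Take $y\in G$ and $t=t_k\in Z$, and write $h=h_t$. The site $h$ is followed by a zero block, and $h_{t_{k+1}}$ is unspoiled. Thus $h$ is never marked.

However, $h$ is active at all sufficiently late stages. If $M(h0)>\tau\rho(h)$ held, step 2 would eventually certify it. Hence $M(h0)\le\tau\rho(h)$. Since $\rho(h)>0$, (4) gives
$$1-p(h)\le\frac{M(h0)}{M(h1)}\le\frac{\tau\,b(b+1)}{c\,\eta},$$
which is (2). $\blacksquare$

### C.4 Regret and Random Sequences

*Proof of Corollary 3.3.* Apply Theorem 3.2 with $\varepsilon=\eta/2$, and let $q>0$ be the probability of its event. On that event, $p(h_t)-\theta(h_t)\ge\eta/2$ for all $t\in Z$. Pinsker's inequality and the nonnegativity of KL give
$$\mathrm{Reg}_n(x)\ge\frac{q\eta^2}{2}\,|Z\cap[1,n]|=\Omega(g(n)).$$
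Since $M^X$ dominates $\lambda$, Lemma 3.1 gives
$$\mathrm{Reg}_n(x)\le\mathrm{KM}(x_{\le n})+O(1)\le g(n)\ln2+O(1).$$
Together these prove both claims. $\blacksquare$

*Proof of Corollary 3.4.* Apply Theorem 3.2 with $F=\mathbb N$ and $\theta\equiv1/2$. For almost every $y$, the interleaving of $x$ and $y$ is Martin-Löf random by $(B_3)$. Since $Z$ is fixed, almost every $y$ also has zeros at limiting frequency $1/2$ along $Z$.

Choose $y$ with both properties inside the event of Theorem 3.2, and let $\omega$ be the interleaving. The claimed inequality holds at position $2t$ whenever $t\in Z$ and $y_t=0$. $\blacksquare$

### C.5 The Probability of Failure

*Proof of Proposition 3.6.*

(a) If $p(h_t)\ge1-\varepsilon$, then $M(h_t0)\le\varepsilon M(h_t)$. By (1),
$$c_0\,\eta\,M^X(x_{\le t})\,\mu_x(y_{<t})\le\varepsilon M(h_t).$$
Sum over the label prefixes in the event and divide by $c_0\eta M^X(x_{\le t})$.

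(b) Take $F=\mathbb N$, and let $x$ be the lexicographically least stream outside $[U]$. The set of strings $u$ with $u\le_{\rm lex}x_{\le|u|}$ is computably enumerable. Put $w(h1)=2^{-|h|-1}$ for every history whose inputs lie in this set, and $w=0$ elsewhere. Let $\nu$ be its completion from $(P_2)$, with the fair-coin measure as the upper bound.

Let $Z=\{t:x_{t+1}=0\}$, which has density $1/2$. Take $t\in Z$ and a history $h=h_t$ on $x$. No extension of $h01$ has positive weight, and $w(h0)=0$. Hence
$$\nu(h0)\le2^{-|h|-2},\qquad \nu(h1)=2^{-|h|-1}.$$

Fix a universal prior $M'$. By $(B_3)$ and $(B_4)$, there is $C$ such that, with probability at least $1-\delta$, $M'(h_t)\le C2^{-|h_t|}$ for all $t$. For rational $\gamma\in(0,1)$, the prior $M=(1-\gamma)\nu+\gamma M'$ is universal. On this event, every $t\in Z$ satisfies
$$\frac{M(h_t1)}{M(h_t0)}\ge\frac{(1-\gamma)/2}{1/4+\gamma C}.$$
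For small $\gamma$ this is at least $3/2$, so $p(h_t)\ge3/5$. $\blacksquare$
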